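# Approximating MIN SET COVER below ratio f: lower bounds for superlogarithmic frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every element lies in at most $f$ of the $m$ sets, MIN SET COVER can be approximated within $f$ in polynomial time. Bourgeois, Escoffier and Paschos reach ratio $rf$, for fixed $r<1$, in time $O^*(2^{O(m/f)})$. We prove two limits on improving this tradeoff, both for $f$ larger than a constant depending on $r$. Under the Satisfiability Hypothesis, ratio $rf$ cannot be reached in time $O^*(2^{m^{1-\eta}})$ for any $\eta>0$, at every frequency up to $2^{(\log m)^c}$. Unconditionally, the Lasserre hierarchy still has integrality gap $rf$ at level $m/2^{(\log f)^A}$. Here $c>0$ and $A$ are absolute constants. Both results come from a covering gadget whose size is quasi-polynomial in $f$. It replaces the biased long code, whose size is exponential in $f$.

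## 1 Introduction

An instance of MIN SET COVER is a ground set $C$ of $n$ elements together with a family $\mathcal S$ of $m$ subsets of $C$. One looks for the fewest members of $\mathcal S$ whose union is $C$. The instance has *frequency at most $f$* if no element lies in more than $f$ sets. The problem is then the same as vertex cover in hypergraphs with $m$ vertices and edges of size at most $f$.

Ratio $f$ is achievable in polynomial time ([10]). Bourgeois, Escoffier and Paschos [4] study the time needed for ratio $rf$ with $r<1$. Their Proposition 2 gives $O^*(2^{m/rf})$ when $rf$ is an integer, and their Proposition 4 refines the base of this exponential for bounded frequencies. The approximate exhaustive search of [8] has a smaller base than $2^{1/rf}$, but its exponent is still of order $m/rf$. Much larger savings exist very close to ratio $f$. By [2], ratio $f-1/q$ can be reached in time $O^*(2^{m/(fq)^{\Omega(fq)}})$ when $q$ is large in terms of $f$.

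On the negative side, for constant $f$, ratio $f-1-\varepsilon$ is **NP**-hard ([7]). Ratio $f-\varepsilon$ was shown hard under the unique games conjecture in [13], and **NP**-hard for $f\ge4$ in [12]. For constant $f\ge3$ and ratio $f-1-\varepsilon$, [12] also gives a time lower bound $2^{m/\mathrm{polylog}(m)}$, stated under the Exponential Time Hypothesis. Integrality gaps at a linear number of rounds of semidefinite hierarchies appear in [1, 20, 22], again for constant $f$.

Less is known when $f$ grows. In [7], ratio $\lfloor f/2\rfloor-\varepsilon$ is shown hard for $f$ up to a small power of $\log n$. Such reductions use the biased long code, which multiplies the number of sets by a factor at least exponential in $f$. So they cannot pass logarithmic frequency. Products of hypergraphs reach higher frequencies, but they raise $m$ to a power and lose the nearly exponential time bound.

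This leaves the following questions about the tradeoff of [4]. *For fixed $r<1$, can the exponent $m/f$ be replaced by one that decreases exponentially with $f$? Does ratio $rf$ become much easier once $f$ exceeds $\log m$?* We give two negative answers, for all $f$ above a constant $f_0(r)$.

- Under the Satisfiability Hypothesis, time $O^*(2^{m^{1-\eta}})$ is impossible for every $\eta>0$, at all frequencies up to $2^{(\log m)^c}$ (Proposition 5). This range includes every fixed power of $\log m$.
- Without any hypothesis, the Lasserre hierarchy has gap more than $rf$ at level $m/2^{(\log f)^A}$ (Proposition 6). In this model the saving is thus at most quasi-polynomial in $f$, even for constant $f$.

The absolute constants $c$ and $A$ are not optimized. The first result does not resolve factors $m^{o(1)}$ in the exponent, and for constant $f$ the reduction of [12] is sharper. What is new in both results is the dependence on $f$.

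The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [21] is equivalent to the statement that, for every $\eta>0$, 3SAT on formulas of size $N$ cannot be solved in time $2^{O(N^{1-\eta})}$. It is unaffected by the recent refutation of the Exponential Time Hypothesis. See [16] for both facts.

The notation $O^*$ hides factors polynomial in $m$ and $n$. Logarithms written $\log$ are binary. All families are indexed, so two members may coincide, and the *density* of a subfamily is its fraction of the indices. Throughout, $\varepsilon\le1/10$ is the inverse of an integer, $f$ is large enough in terms of $\varepsilon$, and $\Lambda=\lceil\log f\rceil$. From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Section 2 builds the gadget, which is the main new ingredient. Shorter substitutes for the long code were designed for other purposes in [3, 6], using low-degree polynomials. Ours is built from perfect matchings. Section 3 uses it in a reduction modelled on [7]. Sections 4 and 5 derive the two lower bounds.

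## 2 A short covering gadget

Let $\mathcal G$ be a family of subsets of $\{0,1\}^T$. It has *load* $p$ if every word lies in at most a fraction $p$ of its members. It is *$(\delta,h,\lambda)$-covering* if every subfamily of density at least $\delta$ contains at most $h$ members whose union misses at most $\lambda$ words.

We want load about $1/f$, with $h\le f$, and with $\lambda$ independent of $T$. Note that $f$ independent random sets of density $1/f$ would miss a constant fraction of all words.

For a vector $z\in[s]^Q$, write $B(z)=\{u\in[Q]:z_u=1\}$. In this section $\delta\le1/2$ is the inverse of an integer.

### 2.1 Covering by the long code

The first lemma is a form of the bound on multiply intersecting families used in [7]. We need linear dependence on $s$, and obtain it by a coupling in the style of Marton [15].

**Lemma 1.** *Let $J\subseteq[s]^Q$ have density at least $\delta/2$, and let $h=\lceil(1+\delta)s\rceil$. There are $z^1,\dots,z^h\in J$ such that $\bigcup_iB(z^i)$ misses at most $18s/\delta^3$ points of $[Q]$.*

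*Proof.* We draw the $h$ vectors together, one coordinate at a time. Let $p_{i,u}$ be the probability that a uniform $z\in J$ has $z_u=1$, given that its first $u-1$ coordinates are those of $z^i$. Lay consecutive arcs of lengths $p_{1,u},\dots,p_{h,u}$ around a circle of length 1, and pick a uniform point of the circle. Set $z^i_u=1$ if arc $i$ contains this point. Otherwise draw $z^i_u$ from its conditional law on the other values.

Each $z^i$ is uniform on $J$, and $u$ can be missed only when $\sum_ip_{i,u}<1$.

The relative entropy of the uniform law on $J$ with respect to that on $[s]^Q$ is at most $\ln(2/\delta)\le1/\delta$. The chain rule and the inequality $D(P\|P')\ge\sum_j(\sqrt{P_j}-\sqrt{P'_j})^2$ therefore give
$$\sum_u\mathbb E\sum_{i\le h}\left(\sqrt{p_{i,u}}-s^{-1/2}\right)^2\le h/\delta .$$
When $\sum_ip_{i,u}<1$, the triangle inequality in $\mathbb R^h$ shows that the inner sum is at least $(\sqrt{h/s}-1)^2\ge\delta^2/9$. So the expected number of missed points is at most $9h/\delta^3\le18s/\delta^3$. ∎

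### 2.2 Meeting the edges of a random matching

All members of a dense family may avoid certain points. We show that, for most perfect matchings, a few members still meet any small set of edges. The set of edges may be chosen after the matching. The proof uses fingerprints and containers, an idea going back to [14].

Let $\lambda,\rho\ge2$ be integers, and put
$$\kappa=16\lambda^2\rho,\qquad Q=2\kappa^4. \tag{1}$$
A perfect matching $\mu$ of $[Q]$ is *good* for $J\subseteq[\rho]^Q$ if the following holds. For every set $P$ of at most $\lambda$ edges of $\mu$, there are at most $3\log\lambda$ vectors $z\in J$ whose sets $B(z)$ together meet every edge of $P$.

**Lemma 2.** *If $J$ has density at least $1/2$, a uniform perfect matching is good for $J$ with probability at least $1-\kappa^{-2}$.*

*Proof.* For $U\subseteq[Q]$ and uniform $z\in[\rho]^Q$, define
$$\phi(U)=\Pr[z\in J\mid U\subseteq B(z)],\qquad K(U)=\Big\{u\notin U:\ \phi(U\cup\{u\})<\phi(U)-\tfrac1{4\lambda}\Big\}.$$
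Given $U\subseteq B(z)$, the events $z_u=1$ for $u\notin U$ are independent and have probability $1/\rho$. Apply Bessel's inequality to the indicator of $J$ and the centred, normalized indicators of these events. It gives
$$\frac1\rho\sum_{u\notin U}\big(\phi(U\cup\{u\})-\phi(U)\big)^2\le1 .$$
Hence $|K(U)|\le\kappa$.

A fixed set of at most $\kappa$ points contains $j$ edges of $\mu$ with probability at most $(\kappa^2/2)^j(2/Q)^j$. So the probability that some $K(U)$ contains more than $2|U|$ edges is at most
$$\sum_{i\ge0}Q^i(\kappa^2/Q)^{2i+1}=\kappa^{-2}.$$

Assume this does not happen, and take a set $P$ of at most $\lambda$ edges. Start with $U=\emptyset$. While some edge of $P$ is disjoint from $U$ and has an endpoint outside $K(U)$, add that endpoint to $U$.

At the end $|U|\le\lambda$, so $\phi(U)\ge1/4$, and some $z\in J$ has $U\subseteq B(z)$. The $|P|-|U|$ edges of $P$ disjoint from $U$ all lie inside $K(U)$. Thus $|P|-|U|\le2|U|$, and $B(z)$ meets at least a third of the edges of $P$. Repeat on the remaining edges. None is left after $\lceil2\log\lambda\rceil\le3\log\lambda$ rounds. ∎

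### 2.3 Reading a word bit by bit

Let $T\ge1$, and let $s\ge(10T/\delta)^2$ be an integer. Put
$$\lambda=18s/\delta^3,\qquad R=8T/\delta^2,\qquad\rho=TRs/\delta,$$
and define $\kappa$ and $Q$ by (1). The family `BASE` is built as follows.

1. A *program of length $j$* is a sequence $\mu=(\mu_1,\dots,\mu_j)$ of perfect matchings of $[Q]$. On a word $a\in\{0,1\}^T$ it starts in state $u_0=1$. At step $i$ it stays in place if $a_i=0$, and moves to the $\mu_i$-partner of its state if $a_i=1$. Its final state is denoted $H_\mu(a)$.
2. A *piece of level $j$*, for $0\le j\le T$, is a pair $(\mu,z)$ with $\mu$ of length $j$. Here $z\in[s]^Q$ if $j=T$, and $z\in[\rho]^Q$ otherwise. The piece stands for the set $\{a:H_\mu(a)\in B(z)\}$.
3. A member of `BASE` is a tuple of one piece of level $T$ and $R$ pieces of each level $j<T$. Their programs are chosen independently of each other. The member stands for the union of its pieces.

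**Proposition 1.** *`BASE` has $2^{s^{O(1)}}$ members and load $(1+\delta)/s$. It is $(\delta,\ (1+2\delta)s,\ \lambda)$-covering.*

*Proof.* A member is described by $s^{O(1)}$ bits. A fixed word lies in a uniform member with probability at most $1/s+TR/\rho=(1+\delta)/s$.

Let $I$ be a subfamily of density at least $\delta$. For a program $\mu$, let $J_\mu$ be the set of $z$ such that the piece $(\mu,z)$ occurs in some member of $I$.

We first choose a program. The pieces of level $T$ that occur in $I$ have density at least $\delta$. So $J_\mu$ has density at least $\delta/2$ for at least a fraction $\delta/2$ of the programs of length $T$.

For $j<T$, let $\theta_j$ be the density of the pieces of level $j$ that occur in $I$. Then $\theta_j^R\ge\delta$, so
$$1-\theta_j\le\ln(1/\delta)/R\le\delta/(8T).$$
Hence $J_\mu$ has density at least $1/2$ for all but a fraction $\delta/(4T)$ of the programs of length $j$.

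Draw $\mu_1,\dots,\mu_T$ independently and uniformly, and write $J_j=J_{(\mu_1,\dots,\mu_j)}$. The matching $\mu_{j+1}$ is independent of $J_j$, so Lemma 2 applies. Since $T(\delta/(4T)+\kappa^{-2})<\delta/2$, there is an outcome in which:

- $J_T$ has density at least $\delta/2$;
- $\mu_j$ is good for $J_{j-1}$, for every $j=1,\dots,T$.

Fix this program. By Lemma 1, choose $\lceil(1+\delta)s\rceil$ vectors of $J_T$ whose sets $B(z)$ miss only a set $L_T$ of at most $\lambda$ states.

Then proceed for $j=T,\dots,1$. Let $P_j$ be the set of edges of $\mu_j$ that meet $L_j$. Choose at most $3\log\lambda$ vectors of $J_{j-1}$ whose sets meet all edges of $P_j$. Let $L_{j-1}$ consist of the endpoints of $P_j$ that these sets miss. Each edge contributes at most one point, so $|L_{j-1}|\le|P_j|\le|L_j|\le\lambda$ and the process can continue.

Each chosen vector, together with the corresponding prefix of the program, is a piece. Suppose a word $a$ lies in none of these pieces, and let $u_0,\dots,u_T$ be its states. Then $u_T\in L_T$. If $u_j\in L_j$, then $u_{j-1}$ lies on the edge of $P_j$ through $u_j$, and it must be the unique endpoint of that edge in $L_{j-1}$. So $u_T$ determines all the states. It also determines $a$, because $a_j=1$ exactly when $u_j\ne u_{j-1}$. At most $|L_T|\le\lambda$ words are therefore missed.

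Finally, replace each chosen piece by a member of $I$ in which it occurs. As $\lambda\le s^3$ and $\log s\le\sqrt s$, the number of members used is at most
$$(1+\delta)s+1+3T\log\lambda\le(1+\delta)s+10T\sqrt s\le(1+2\delta)s.\qquad∎$$

### 2.4 Taking products

The size of `BASE` is still exponential in the inverse of its load. We keep $s$ small and lower the load by intersecting members. For a family $\mathcal G$, let $\mathcal G^L$ be the family of the intersections $G_1\cap\dots\cap G_L$, indexed by $L$-tuples.

**Lemma 3.** *If $\mathcal G$ has load $p$ and is $(\delta,h,\lambda)$-covering with $h\ge1$, then $\mathcal G^L$ has load $p^L$ and is $(L\delta,\ h^L,\ L\lambda h^{L-1})$-covering.*

*Proof.* The load is clear. For the rest we use induction on $L$. Let $I$ have density at least $L\delta$. The first coordinates whose section in $I$ has density at least $(L-1)\delta$ form a subfamily of density at least $\delta$. Choose at most $h$ of them missing at most $\lambda$ words, and apply the induction hypothesis to each of their sections. This gives at most $h^L$ members of $I$. They miss at most $\lambda+h(L-1)\lambda h^{L-2}\le L\lambda h^{L-1}$ words. ∎

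**Proposition 2.** *Let $f$ be large enough in terms of $\varepsilon$, and let $1\le T\le f^{1/3}$. There is a family $\mathcal G$ of subsets of $\{0,1\}^T$ that has load $(1+4\varepsilon)/f$ and is $(\varepsilon,\ (1-\varepsilon)f,\ \Lambda^5f)$-covering. Its size and construction time are $2^{(T\Lambda)^{O(1)}}$.*

*Proof.* Put $\delta=\varepsilon/(4\Lambda)$, $s_0=(10T/\delta)^2$ and $F=(1-2\varepsilon)f$. Let $L$ be the largest integer with $s_0^L\le F$, and let $s=\lfloor F^{1/L}\rfloor$. Then $1\le L\le\Lambda$ and $s_0\le s\le s_0^2$. Moreover,
$$F\ge s^L\ge F(1-\delta)^L\ge F(1-\varepsilon/4).$$

Take for $\mathcal G$ the $L$-th power of `BASE`. It is explicit and has the stated size. Its load is
$$\frac{(1+\delta)^L}{s^L}\le\frac1{(1-\varepsilon/4)^2F}\le\frac{1+4\varepsilon}f .$$
Apply Lemma 3 with $h=(1+2\delta)s$. We have $L\delta\le\varepsilon$ and $h^L\le(1+\varepsilon)F\le(1-\varepsilon)f$. The number of missed words is at most $18L\delta^{-3}h^L\le1152\,\varepsilon^{-3}\Lambda^4f\le\Lambda^5f$. ∎

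For instance, if $T$ is a fixed power of $\log f$, then $\mathcal G$ has size quasi-polynomial in $f$. The bound $\Lambda^5f$ does not depend on $T$. This lets us choose $T$ later, after the other parameters.

## 3 From constraint systems to MIN SET COVER

A *system of width $T$* has variables with values in $\{0,1\}^T$, a family $X$ of constraints, and an arity $w\le T$. Shorter values are padded with zeros. A constraint $x$ consists of:

- variables $y(x,1),\dots,y(x,w)$, not necessarily distinct;
- a set $V_x\subseteq\{0,1\}^T$ of valid words;
- maps $\pi_{x,1},\dots,\pi_{x,w}:V_x\to\{0,1\}^T$.

Suppose each variable $y$ receives a list $W_y$ of values. The lists *satisfy* $x$ if some $a\in V_x$ has $\pi_{x,i}(a)\in W_{y(x,i)}$ for all $i$. The system is *satisfiable* if some lists of size one satisfy all constraints. It is *$(\ell,\varepsilon)$-sound* if lists of size at most $\ell$ always satisfy less than a fraction $\varepsilon$ of them.

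Assume $T\le f^{1/3}$, and put $E=\Lambda^6$ and $\ell=2^{\Lambda^8}$. We need a second family $\mathcal P$ to cover the words that $\mathcal G$ misses. Let $p=2^{-v}$ be the largest power of two not exceeding $\varepsilon/(wf)$, so that $1/p\le f^2$. Embed $\{0,1\}^T$ in the field with $2^{T+v}$ elements. For each polynomial $g$ of degree less than $2E$ over this field, $\mathcal P$ contains the set of words $a$ such that $g(a)$ begins with $v$ zero bits. A uniform member of $\mathcal P$ contains each word with probability $p$, and these events are $2E$-wise independent.

**Lemma 4.** *For every subfamily $J$ of $\mathcal P$ of density at least $\varepsilon$, there is a set $W$ of at most $\ell$ words such that any set of at most $E$ words outside $W$ is contained in a member of $J$.*

*Proof.* Let $U_1,\dots,U_j$ be a maximal collection of disjoint nonempty sets of size at most $E$, none contained in a member of $J$. Let $W$ be their union. By maximality, only the size of $W$ needs checking, and we may assume $j\ge1$.

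For uniform $P\in\mathcal P$, the events $U_i\subseteq P$ are pairwise independent, and each has probability at least $p^E$. None of them holds when $P\in J$. Chebyshev's inequality gives $\varepsilon\le1/(jp^E)$. Thus $|W|\le Ef^{2E}/\varepsilon\le\ell$. ∎

With $\mathcal G$ from Proposition 2, the construction `COVER` turns the system into a MIN SET COVER instance.

1. There is one set for every tuple $S=(x,G,P_1,\dots,P_w)\in X\times\mathcal G\times\mathcal P^w$. The tuples with first entry $x$ form the *block* of $x$.
2. Let $a\in V_x$. A tuple $(x',G,P_1,\dots,P_w)$ *catches* $(x,a)$ in either of two cases:
   - $x'=x$ and $a\in G$;
   - for some $i,i'$, we have $y(x,i)=y(x',i')$ and $\pi_{x,i}(a)\in P_{i'}$.
3. A nonempty collection $e$ of at most $f$ tuples is an element of $C$ if there is a constraint $x$ such that every pair $(x,a)$ with $a\in V_x$ is caught by a tuple of $e$. The element $e$ belongs to the set $S$ exactly when $S\in e$.

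The frequency is at most $f$, and
$$m=|X|\,|\mathcal G|\,|\mathcal P|^w=|X|\cdot2^{(T\Lambda)^{O(1)}}. \tag{2}$$
The instance can be written down in time $m^{O(f)}$.

**Proposition 3.** *If the system is satisfiable, the instance built by `COVER` has a cover of size at most $(1+5\varepsilon)m/f$. If the system is $(\ell,\varepsilon)$-sound, every cover has more than $(1-2\varepsilon)m$ sets.*

*Proof.* Let an assignment $\sigma$ satisfy every constraint $x$, through a word $a_x\in V_x$. Select $(x,G,P_1,\dots,P_w)$ when
$$a_x\in G\quad\text{or}\quad\sigma(y(x,i))\in P_i\ \text{ for some }i. \tag{3}$$
In each block, the selected fraction is at most $(1+4\varepsilon)/f+wp\le(1+5\varepsilon)/f$. Every tuple that catches some pair $(x,a_x)$ is selected. So the selected sets form a cover.

Now assume soundness, and let $I$ be any family of at least $2\varepsilon m$ tuples. We find an element $e\subseteq I$. This shows that the sets outside $I$ do not form a cover.

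Call $x$ *rich* if $I$ has density at least $\varepsilon$ in its block. At least a fraction $\varepsilon$ of the constraints are rich. For a variable $y$, let $J_y$ consist of the members of $\mathcal P$ that occur as $P_i$ in a tuple $(x',G,P_1,\dots,P_w)\in I$ with $y(x',i)=y$.

If $y$ belongs to a rich constraint, then $J_y$ has density at least $\varepsilon$, and Lemma 4 provides a list $W_y$. Give the other variables empty lists. By soundness, these lists fail to satisfy some rich constraint $x$.

The members of $\mathcal G$ that occur in tuples of $I$ in the block of $x$ have density at least $\varepsilon$. By Proposition 2, at most $(1-\varepsilon)f$ tuples of $I$ catch $(x,a)$ for all but $\Lambda^5f$ words $a\in V_x$.

Each remaining word $a$ has an index $i$ with $\pi_{x,i}(a)\notin W_{y(x,i)}$. Group these words by such an index, and split each group into batches of at most $E$ words. By Lemma 4, one tuple of $I$ catches a whole batch. The number of batches is at most
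$$\Lambda^5f/E+w=f/\Lambda+w\le\varepsilon f.$$
So at most $f$ tuples of $I$ catch all pairs $(x,a)$. If no tuple was needed, take any one tuple of $I$. These tuples form the required element. ∎

## 4 A lower bound on the running time

### 4.1 A constraint system of almost linear size

By (2), we need a sound system with almost linearly many constraints, and with width polylogarithmic in the list size. We obtain one by composing three known results in a standard way.

- **Outer verifier** ([17]). There is a constant $0<\alpha<1$ such that satisfiability of formulas of size $N$ has a polynomial-time PCP verifier with these parameters. It uses $\log N+O(\log^{1-\alpha}N)$ random bits and reads 7 proof symbols of $b=O(\log^{1-\alpha}N)$ bits each. It has perfect completeness and error $2^{-\Omega(\log^\alpha N)}$.
- **Assignment tester** ([5]). For some constant $0<\gamma\le1$, a polynomial-time algorithm turns a Boolean circuit into a list of checks. Each check involves two variables, taken from the input bits and from auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment passing all checks. If an input has relative Hamming distance at least $\zeta$ from every accepted input, each of its extensions fails at least a fraction $\gamma\zeta$ of the checks.
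- **Parallel repetition** ([19], in the form of [11]). If a two-prover game has value at most $1-\zeta$ and answers of at most $a$ bits, its $t$-fold repetition has value at most $2^{-\Omega(\zeta^3t/a)}$.

Given a formula and an integer $k$, put $t=k^9$. The construction `SYSTEM` works as follows.

1. Call each random string $\tau$ of the outer verifier a *test*. It specifies positions $y_1,\dots,y_7$ and a set of accepted tuples $(u_1,\dots,u_7)$, with equal values at equal positions. If some test accepts nothing, the formula is unsatisfiable. In that case, output one constraint with no valid word and stop.
2. Encode $u\in\mathbb F_2^b$ by the sequence of all products $Mu$, where $M$ ranges over the $k\times b$ binary matrices. For each test, build a circuit of size $2^{O(kb)}$ that accepts exactly the concatenated encodings of its accepted tuples. Apply the assignment tester to it. Repeat checks cyclically so that all tests have equally many. This at most halves $\gamma$.
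3. A *question* for $\tau$ is a pair formed by a check and a matrix $M$. Its *scope* is a list of $7k+2$ variables: the two of the check, and the seven $k$-bit input segments intended to hold $Mu_1,\dots,Mu_7$. An *answer* is an assignment to the scope that passes the check.
4. Create two kinds of variables for the system. A variable $(y,M)$, for a proof position $y$, takes a $k$-bit value. A variable $(\tau,v_1,\dots,v_t)$, where the $v_j$ are input or auxiliary variables for $\tau$, takes a $t$-tuple of values for them.
5. Let $T_0=O(kt)$ bits suffice to write $t$ answers. Create a constraint for every choice of a test $\tau$, of $t$ questions for $\tau$, and of $T_0+k$ sequences in $[7k+2]^t$.
   - Its valid words are the $t$-tuples of answers.
   - Each question, with matrix $M$, contributes the variables $(y_1,M),\dots,(y_7,M)$.
   - Each sequence picks one entry from every scope, and so contributes a variable of the second kind.
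   - The maps $\pi$ read the corresponding values off the answers.

**Proposition 4.** *Let $k$ and $N$ be large enough in terms of $\varepsilon$, with $k\le\log^{\alpha/40}N$. In time polynomial in $N$, `SYSTEM` produces a system of width $O(k^{10})$ with at most $N^{1+o(1)}$ constraints. It is satisfiable if the formula is satisfiable, and $(2^{k-3},\varepsilon)$-sound otherwise.*

*Proof.* We may take $T=w=7t+T_0+k$. The number of constraints is at most
$$N\cdot2^{O(k^{10}\log^{1-\alpha}N+k^{20})}=N^{1+o(1)}.$$
Also $2^T=N^{o(1)}$, so all tables can be written out in polynomial time. A correct outer proof, its encodings and their extensions satisfy every constraint.

Let the formula be unsatisfiable, and fix lists of size at most $\ell=2^{k-3}$.

We first decode the outer proof. Let $D_y$ be the set of $u\in\mathbb F_2^b$ such that $Mu\in W_{y,M}$ for at least half of the matrices $M$. Count the ordered pairs $u,u'\in D_y$ with $Mu=Mu'$, on average over $M$. By the Cauchy–Schwarz inequality there are at least $|D_y|^2/(4\ell)$. Distinct vectors collide with probability $2^{-k}$, so there are at most $|D_y|+|D_y|^2/(8\ell)$. Hence $|D_y|\le8\ell=2^k$.

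Call a test *plausible* if it accepts a tuple in $D_{y_1}\times\dots\times D_{y_7}$. A proof whose symbols are drawn uniformly from the nonempty sets $D_y$ passes each plausible test with probability at least $2^{-7k}$. So the fraction of plausible tests is at most $2^{7k-\Omega(\log^\alpha N)}<\varepsilon/2$.

Fix a test $\tau$ that is not plausible. Call an answer *legal* if its seven segments lie in $W_{y_1,M},\dots,W_{y_7,M}$. Consider the following game. The first prover receives a uniform question, and the second receives a uniform variable of its scope. They win if the first gives a legal answer that agrees with the value given by the second.

A strategy of the second prover is an assignment to all input and auxiliary variables. Let $\zeta$ be the fraction of questions on which this assignment is not a legal answer. Suppose $\zeta<1/4$. Then for at least $3/4$ of the matrices, all seven segments lie in their lists. Any accepted tuple has some $u_i\notin D_{y_i}$, so its encoding differs from the assignment in segment $(i,M)$ for at least $1/4$ of the matrices. The assigned input is thus at relative distance at least $1/(28k)$ from every accepted input, and the tester gives $\zeta\ge\gamma/(28k)$.

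In either case $\zeta=\Omega(1/k)$. The provers lose with probability at least $\zeta/(7k+2)=\Omega(k^{-2})$. Answers have $O(k)$ bits, so the $t$-fold game has value at most $2^{-\Omega(k^2)}\le\varepsilon/(8\ell)$.

Call a $t$-tuple of questions *easy* if some tuple of legal answers has the following property: for at least half of the sequences in $[7k+2]^t$, the values picked form an entry of the corresponding list. In the repeated game, the first prover can use these answers while the second picks a uniform entry of his list. They then win with probability at least $1/(2\ell)$ on every easy tuple. So at most a fraction $\varepsilon/4$ of the tuples are easy.

For a tuple that is not easy, a fixed tuple of legal answers agrees with the lists on $T_0+k$ independent sequences with probability at most $2^{-T_0-k}$. By a union bound over the answers, the lists satisfy at most a fraction $2^{-k}\le\varepsilon/4$ of the constraints built on this tuple.

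Altogether, less than a fraction $\varepsilon/2+\varepsilon/4+\varepsilon/4$ of the constraints are satisfied. ∎

### 4.2 Approximation within ratio rf

**Proposition 5.** *There is an absolute constant $c>0$ such that every $r\in(0,1)$ has an $f_0(r)$ with the following property. Let $f(m)$ be an integer function, computable in time polynomial in $m$, with*
$$f_0(r)\le f(m)\le2^{(\log m)^c}$$
*for all large $m$. Assume SH, and let $\eta>0$. Then no algorithm running in time $O^*(2^{m^{1-\eta}})$ achieves ratio $rf(m)$ on all instances with $m$ sets and frequency at most $f(m)$.*

*Proof.* Suppose such an algorithm exists. We may assume $\eta<1$. Choose $\varepsilon$ with $r(1+5\varepsilon)\le1-2\varepsilon$.

Given a 3SAT formula of large size $N$, put $m^*=\lceil N^{1+\eta}\rceil$, $f=f(m^*)$ and $k=\Lambda^8+3$. Then $\Lambda=O(\log^cN)$. For a small enough absolute $c$, Proposition 4 applies. It gives a system of width $T=O(\Lambda^{80})$, which is at most $f^{1/3}$ once $f_0$ is large. If the formula is unsatisfiable, this system is $(2^{\Lambda^8},\varepsilon)$-sound.

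Apply `COVER`. By (2), and again for small enough $c$, the number of sets is
$$m\le N^{1+o(1)}\,2^{\Lambda^{O(1)}}=N^{1+o(1)}\le m^*.$$
The construction time and the number of elements are at most $m^{O(f)}=2^{N^{o(1)}}$. Add empty sets to reach exactly $m^*$ sets, and run the algorithm.

By Proposition 3, the cover returned has at most $(1-2\varepsilon)m$ sets if and only if the formula is satisfiable. The total time is $2^{O(N^{1-\eta^2})}$, contradicting SH. ∎

This bound concerns the measure $m$, and allows any polynomial factor in $n$. When $f/\log m\to\infty$, hard instances must have superpolynomially many elements, since the greedy algorithm has ratio $1+\ln n$.

Some upper limit on $f$ is necessary, by the argument of [18]. Fix $r$ and let $f\ge\sqrt m$. If $1+\ln n\le rf$, the greedy algorithm reaches ratio $rf$. Otherwise the time $O^*(2^{m/\lfloor rf\rfloor})$ of [4] is polynomial in the input size. We do not settle the frequencies between $2^{(\log m)^c}$ and $\sqrt m$.

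## 5 A lower bound for the Lasserre hierarchy

Proposition 5 does not show how the exponent depends on a constant frequency. For semidefinite relaxations, the same gadget does.

Introduce a Boolean variable $z_S$ for each set, and work with multilinear polynomials. A solution of the *level-$t$ Lasserre relaxation* is a linear functional $\mathcal L$ on polynomials of degree at most $2t+2$ such that:

- $\mathcal L(1)=1$, and $\mathcal L(g^2)\ge0$ whenever $\deg g\le t+1$;
- $\mathcal L\big(g^2(\sum_{S\ni e}z_S-1)\big)\ge0$ for every element $e$, whenever $\deg g\le t$.

The value of the relaxation is the minimum of $\mathcal L(\sum_Sz_S)$.

We pass a solution for parity equations through the reduction, as in [22]. The starting point is the following theorem of Grigoriev [9] and Schoenebeck [20]. Consider parity equations on three bits each. Suppose that among any $j$ of them, $1\le j\le j_0$, more than $j/2$ bits occur exactly once. Then, for some $d=\Omega(j_0)$, there is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2d$ in the bits such that:

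- $\widetilde{\mathbb E}(1)=1$, and $\widetilde{\mathbb E}(g^2)\ge0$ whenever $\deg g\le d$;
- $\widetilde{\mathbb E}(g\chi)=0$ whenever $\deg g\le2d-3$ and $\chi$ is the indicator that a given equation fails.

**Proposition 6.** *There is an absolute constant $A$ such that every $r\in(0,1)$ has an $f_0(r)$ with the following property. Let $f\ge f_0(r)$ and $m_0\ge2^{(\log f)^A}$. Then some instance with $m_0\le m\le2m_0$ sets and frequency at most $f$ has an optimum greater than $rf$ times the value of its Lasserre relaxation at level $\lfloor m/2^{(\log f)^A}\rfloor$.*

*Proof.* Choose $\varepsilon$ with $r(1+5\varepsilon)\le1-2\varepsilon$. Put $\ell=2^{\Lambda^8}$, $k=4\Lambda^8$ and $D=2k\ell$. Take $N$ variables with values in $\mathbb F_2^k$, and draw $DN$ independent constraints
$$\sigma(y_1)+\sigma(y_2)+\sigma(y_3)=c_x .$$
Each has a uniform triple of distinct variables and a uniform right-hand side. This is a system of width $3k$ and arity 3, whose valid words are the solutions of the equations.

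Fixed lists of size $\ell$ satisfy each constraint with probability at most $\ell^3/2^k=1/\ell$. They satisfy a fraction $\varepsilon$ or more with probability at most $2^{DN}\ell^{-\varepsilon DN}\le2^{-DN}$. There are at most $2^{k\ell N}$ choices of lists. So the system is $(\ell,\varepsilon)$-sound with probability at least $1-2^{-k\ell N}$.

Let $j_0=\lfloor N/(200D)^4\rfloor$. For $1\le j\le j_0$ and $v=\lfloor7j/4\rfloor$, the probability that some $j$ constraints involve at most $v$ variables is at most
$$\binom{DN}j\binom Nv\Big(\frac vN\Big)^{3j}\le\Big(50D\,(j/N)^{1/4}\Big)^j\le4^{-j}.$$
These probabilities sum to at most $1/3$. We may therefore fix a sound system in which any $j\le j_0$ constraints involve more than $7j/4$ variables. More than $2(7j/4)-3j=j/2$ of those variables occur exactly once.

Written bit by bit, the system consists of $k$ parity systems on disjoint sets of bits. Their union has the same expansion property, so we obtain $\widetilde{\mathbb E}$ with $d=\Omega(j_0)$.

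Apply `COVER`. By Proposition 3, the optimum exceeds $(1-2\varepsilon)m$.

For an arbitrary assignment $\sigma$, let $a_x$ be the concatenation of the values of the three variables of $x$. Let $z_S(\sigma)$ be the indicator of rule (3). It depends on $3k$ bits. Define $\mathcal L$ by substituting these functions for the variables $z_S$ and applying $\widetilde{\mathbb E}$. Substitution multiplies degrees by at most $3k$. Take any $t\ge0$ with
$$3k(t+1)+3k(f+1)+2\le d. \tag{4}$$
Then $\mathcal L$ meets the first condition of level $t$.

For the second condition, let $e$ be an element, and let $x$ be a constraint witnessing this in step 3 of `COVER`. Let $F(\sigma)$ be the number of tuples $S$ of $e$ with $z_S(\sigma)=1$, minus one. Together with the bits of $x$, it involves at most $3k(f+1)$ bits. If $\sigma$ satisfies $x$, some tuple of $e$ catches $(x,a_x)$, and so $F(\sigma)\ge0$. We can therefore write
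$$F=F_0^2+\sum_{i\le k}F_i\chi_i ,$$
where $F_0=\sqrt{\max(F,0)}$, the function $\chi_i$ indicates failure of the $i$-th bit equation of $x$, and all $F_i$ depend on the same bits. By (4), $\widetilde{\mathbb E}(g^2F)\ge0$ for every $g$ of degree at most $3kt$ in the bits. Thus $\mathcal L$ is a solution of level $t$.

For every $\sigma$, rule (3) selects at most a fraction $(1+5\varepsilon)/f$ of each block. The slack in this bound is a nonnegative function of $3k$ bits, hence the square of one. Summing over blocks gives $\mathcal L(\sum_Sz_S)\le(1+5\varepsilon)m/f$. The gap is therefore more than $rf$.

It remains to choose $N$. By (2), $m=KN$, where $K\le2^{\Lambda^{O(1)}}$ does not depend on $N$. Take $N=\lceil m_0/K\rceil$. For a large enough absolute $A$, we have $m\le2m_0$, and $t=\lfloor d/(6k)\rfloor$ satisfies (4). Finally, $t\ge N/2^{\Lambda^{O(1)}}\ge m/2^{(\log f)^A}$. ∎

For instance, to guarantee ratio $f/2$ or even $0.99f$ at large frequencies, the hierarchy needs more than $m/2^{f^{\theta}}$ levels for every fixed $\theta>0$. The exponent reached in [4] is of order $m/f$. Whether the true dependence on $f$ is polynomial or quasi-polynomial remains open.
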